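\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{axiom}[1]{\par\medskip\noindent\textbf{#1.}\ }{\par\medskip}

\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\one}{\mathbf{1}}

\title{Efficient and strategy-proof lotteries over intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n\geq2$ agents have single-peaked preferences over the closed subintervals of a compact real interval. Efficiency, anonymity, and strategy-proofness leave a deterministic planner with the median scheme when $n$ is odd, and with nothing when $n$ is even. We ask what randomization adds when lotteries are compared by stochastic dominance. Every ex post efficient and strategy-proof random social choice function is peak-only and is described by a finite table indexed by pairs of coalitions. If it is also anonymous, each endpoint is distributed as in a mixture of winsorized schemes, which clip the peak of a random agent between two order statistics. Ordinal efficiency, anonymity, and strategy-proofness characterize uniform random dictatorship for even $n$, and its mixtures with the median scheme for odd $n$. Exactly when $n\geq4$, there is an ex post efficient, anonymous, and strategy-proof scheme that is not a lottery over deterministic strategy-proof voting schemes.

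\medskip
\noindent\textbf{Keywords:} Random social choice; Interval; Single-peakedness; Strategy-proofness; Ordinal efficiency; Random dictatorship.

\smallskip
\noindent\textbf{JEL Classification:} D71
\end{abstract}

\section{Introduction}

This paper asks which lotteries over intervals a group can use without giving up incentives or efficiency. Intervals are the objects of choice when a group settles a range of acceptable values \citep{FC}, a connected coalition \citep{Block}, or a standard of tolerance \citep{Miller}.

Take the scheduling example of \citet{Yu}, in which an organizer fixes the start and the end of an event. Extending \citet{Moulin}, Yu shows that the deterministic strategy-proof voting schemes are the leftright schemes. Efficiency and anonymity reduce these first to the rank-based schemes, which take the $\gamma$-th earliest start and the $\gamma$-th earliest end, and then to the median scheme. With an even number of participants, no scheme survives. Related results for the plane and for median spaces are due to \citet{PSS} and \citet{NP}.

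An organizer with four participants would naturally toss a coin between the two middle ranks. One with seven might draw one of the three quartiles, so that a minority is sometimes heard. For a single point on a line, such remedies are harmless. Strategy-proof random rules on a line are characterized by \citet{EPS}, and any lottery over ranks is anonymous, strategy-proof, and ex post efficient. With finitely many alternatives, ex post and ordinal efficiency coincide \citep{ERS}, and every unanimous and strategy-proof rule is a lottery over deterministic ones \citep{PRSS,PU}.

For intervals, both remedies are inefficient, because every rank-based scheme other than the median is. However, the two endpoints need not use the same rank. The organizer can correlate the two ranks in a way that depends on the reports. Which distributions of ranks can be made efficient in this way, and by which schemes?

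In several dimensions, the random dictatorship theorem of \citet{Gibbard} has analogues for strictly convex preferences \citep{DPS} and for lexicographically separable preferences \citep{CRS}. The single-peaked domain of \citet{BGS}, of which ours is the interval version, admits many more rules \citep{CZ19}. The closest work we know is \citet{CZ27}. On finite Cartesian grids, they characterize the unanimous and strategy-proof rules that satisfy an invariance axiom, under which the joint distribution function depends only on the values of the marginal ones. We cannot impose this axiom, since the median is the only anonymous, ex post efficient, and strategy-proof scheme that satisfies its analogue (Section~\ref{sec:anon}).

We first show that the ex post efficient and strategy-proof random voting schemes are the \emph{table schemes}, which are described by finitely many linear conditions (Theorem~\ref{thm:table}). We then add anonymity and determine all attainable distributions of an endpoint (Theorem~\ref{thm:anon}). They form a simplex whose vertices come from the \emph{winsorized schemes}: draw an agent at random, and clip her start and her end between the $a$-th earliest and the $a$-th latest reports. The inefficient rank-based schemes thus return as clipping bounds. One consequence is that $k\leq n/2$ agents prevail on an endpoint with probability at most $k/n$, so no correlation can rescue the quartile lottery. For lotteries over deterministic schemes, this bound is the theorem of \citet{EKR}, and the simplex is closely related to the profile polytope of intersecting families \citep{EFK}. Our proof does not assume such a lottery. It uses a walk through coalitions, in the spirit of the circle method of \citet{Katona}.

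Our main result strengthens ex post efficiency to the ordinal efficiency of \citet{BM}. The anonymous and strategy-proof schemes that remain are the mixtures of the median scheme and uniform random dictatorship for odd $n$, and uniform random dictatorship alone for even $n$ (Theorem~\ref{thm:ord}).

These results cannot be obtained by averaging the deterministic theory. For every $n\geq4$, some ex post efficient, anonymous, and strategy-proof scheme is not a lottery over leftright schemes (Theorem~\ref{thm:dec}). Failures of this kind are known on the dichotomous domain \citep{GPS}, and \citet{CZ27} give a two-agent strategy-proof rule that is not a lottery over coordinatewise dictatorships. Our examples resemble the no-signalling correlations of \citet{PR}.

Section~\ref{sec:model} sets up the model and the schemes. Section~\ref{sec:table} characterizes the table schemes. Section~\ref{sec:wins} treats anonymity, ordinal efficiency, and decomposability. Section~\ref{sec:end} concludes, and proves that peak-onlyness need not be assumed.

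\section{The model}\label{sec:model}

Let $A=[A^-,A^+]$ with $A^-<A^+$, and let $\I$ be the set of nonempty closed subintervals of $A$. We identify $V=[V^-,V^+]$ with the point $(V^-,V^+)$ of the plane, write $\{c\}$ for $[c,c]$, and use $\leq$ for the coordinatewise order. The betweenness set $B(X,Y)$ consists of the members of $\I$ in the closed axis-parallel rectangle with opposite corners $X$ and $Y$. The set of agents is $N=\{1,\dots,n\}$ with $n\geq2$, and $\bar S=N\setminus S$.

A bounded Borel function $u:\I\to\mathbb R$ is a \emph{single-peaked utility with peak $X$} if $u(Z)>u(Y)$ whenever $Z\in B(X,Y)\setminus\{Y\}$. Let $\U$ be the set of all single-peaked utilities. The \emph{upper contour sets} of $u$ are the sets $\{u\geq c\}$ and $\{u>c\}$. A \emph{lottery} is a Borel probability measure on $\I$. We write $\mu\succsim_u\nu$ if $\mu(U)\geq\nu(U)$ for every upper contour set $U$ of $u$, and $\mu\succ_u\nu$ if in addition some inequality is strict.

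A nonempty set $U\subseteq\I$ is \emph{star-shaped around $X$} if $B(X,Y)\subseteq U$ for all $Y\in U$. Nonempty upper contour sets are star-shaped around the peak. The following converse is our richness condition.

\begin{lemma}\label{lem:rich}
If $U_1\subseteq\dots\subseteq U_k$ are Borel and star-shaped around $X$, then they are upper contour sets of some $u\in\U$ with peak $X$.
\end{lemma}

\begin{proof}
Take $u(V)=\sum_j\one_{U_j}(V)-\varepsilon\|V-X\|$ with $0<\varepsilon\operatorname{diam}\I<1$. Then $U_j=\{u>k-j\}$.
\end{proof}

\subsection{Coalition tables and lemmata}

A \emph{coalition table} is a function $J:2^N\times2^N\to\mathbb R$ that satisfies two conditions, in which $v(S)=J(S,S)$:
\begin{gather}
J(S,T)=
\begin{cases}
0&\text{if }S\cap T=\varnothing,\\
v(S)&\text{if }S\subseteq T,\\
v(T)&\text{if }T\subseteq S,\\
v(S)+v(T)-1&\text{if }S\cup T=N;
\end{cases}\tag{J1}\label{J1}\\[4pt]
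J(S',T')-J(S,T')-J(S',T)+J(S,T)\geq0\quad\text{if }S\subseteq S'\text{ and }T\subseteq T'.\tag{J2}\label{J2}
\end{gather}
We call $v$ the \emph{power function}. Condition \eqref{J1} gives $v(\varnothing)=0$, $v(N)=1$, and $v(S)+v(\bar S)=1$. Applying \eqref{J2} to $\varnothing\subseteq S$ and to $S\subseteq N$ gives
\begin{equation}\label{eq:lip}
0\leq J(S,T')-J(S,T)\leq v(T')-v(T)\quad\text{for }T\subseteq T'.
\end{equation}
In particular, $v$ is nondecreasing.

\begin{example}
A \emph{strong game} is a nondecreasing function $g:2^N\to\{0,1\}$ with $g(S)+g(\bar S)=1$ for all $S$. Two disjoint coalitions cannot both have value $1$, and two coalitions that cover $N$ cannot both have value $0$. Hence $J_g(S,T)=g(S)g(T)$ is a coalition table. So is every convex combination of such tables.
\end{example}

A \emph{walk} is a sequence $T_0,\dots,T_k$ of coalitions in which consecutive terms are nested, in either direction. Its \emph{length} is $\sum_j|v(T_j)-v(T_{j-1})|$. Define
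\[
d(S,T)=v(S)+v(T)-2J(S,T).
\]
By \eqref{J1}, $d(S,S)=0$ and $d(S,\bar S)=1$.

\begin{lemma}\label{lem:walk}
For all $S$, every walk from $T$ to $T'$ has length at least $|d(S,T')-d(S,T)|$. In particular, every walk from a coalition to its complement has length at least $1$.
\end{lemma}

\begin{proof}
For a single step, the bound follows from \eqref{eq:lip}. Sum over the steps. For the second claim, take $T=S$ and $T'=\bar S$.
\end{proof}

\subsection{Random voting schemes}

A \emph{random voting scheme}, or simply a \emph{scheme}, assigns a lottery $C(X)$ to each peak profile $X\in\I^N$. A \emph{mixture} of schemes is a convex combination whose weights do not depend on the profile. For real $s$ and $t$, let
\[
S_s(X)=\{i:X_i^-\leq s\},\qquad T_t(X)=\{i:X_i^+\leq t\}.
\]
The two tests $V^-\leq s$ and $V^+\leq t$ divide the plane into four \emph{regions}. The \emph{table scheme} $C_J$ is defined by
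\begin{equation}\label{eq:cdf}
C_J(X)\{V:V^-\leq s,\ V^+\leq t\}=J\bigl(S_s(X),T_t(X)\bigr)\quad\text{for all }s,t\in\mathbb R.
\end{equation}
Thus $v(S)$ is the probability that the event starts by a given time when exactly the members of $S$ want it to. The same holds for the end of the event.

Following \citet{Block} and \citet{Yu}, we call $V$ \emph{quad-central} at $X$ if each of the four closed quadrants centered at $V$ contains a peak. That is, each of the relations $X_i\leq V$, $X_i\geq V$, $X_i\subseteq V$, and $X_i\supseteq V$ holds for some $i$. Let $Q(X)$ be the closed set of quad-central intervals.

\begin{lemma}\label{lem:well}
Let $J$ be a coalition table. For any points $X_1,\dots,X_n\in A^2$, formula \eqref{eq:cdf} defines a probability measure on the points $(X_i^-,X_j^+)$, $i,j\in N$. If $X\in\I^N$, it is a lottery concentrated on $Q(X)$.
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:cdf} is a right-continuous step function that jumps only at reported coordinates. It is $0$ if $\min\{s,t\}<A^-$, it is $1$ if $\min\{s,t\}\geq A^+$, and by \eqref{J2} it gives nonnegative mass to rectangles. This proves the first claim.

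The four regions at $(s,t)$ have masses $J(S,T)$, $v(S)-J(S,T)$, $v(T)-J(S,T)$, and $1-v(S)-v(T)+J(S,T)$, where $S=S_s(X)$ and $T=T_t(X)$. Condition \eqref{J1} says exactly that a region without peaks has mass zero. Suppose that a closed quadrant centered at a point $V$ contains no peak. For small $\varepsilon>0$ and suitable $s\in\{V^-,V^--\varepsilon\}$ and $t\in\{V^+,V^+-\varepsilon\}$, some region contains $V$ and no peak, so $V$ has mass zero. Hence every atom $V$ has a peak in each quadrant. In particular, $V^-\leq X_i^-\leq X_i^+\leq V^+$ for some $i$, so $V\in\I$.
\end{proof}

Let $K_\gamma(X)$ be the rank-based interval, formed by the $\gamma$-th smallest left endpoint and the $\gamma$-th smallest right endpoint of the peaks. Let $M$ be the coordinatewise median. For $1\leq a\leq\lceil n/2\rceil$, the \emph{winsorized scheme} $\W_a$ draws an agent $i$ uniformly and selects
\[
M\bigl(K_a(X),\,X_i,\,K_{n+1-a}(X)\bigr).
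\]
For fixed $i$, this is the table scheme of the strong game $g_{a,i}$ below. Hence $\W_a$ is a table scheme, and its power function is $v_a(|S|)$:
\[
g_{a,i}(S)=\begin{cases}0&|S|<a,\\ \one\{i\in S\}&a\leq|S|\leq n-a,\\ 1&|S|>n-a,\end{cases}
\qquad
v_a(k)=\begin{cases}0&k<a,\\ k/n&a\leq k\leq n-a,\\ 1&k>n-a.\end{cases}
\]
The scheme $\W_1$ is \emph{uniform random dictatorship}, denoted by $\RD$. For odd $n$, $\W_{(n+1)/2}$ is the \emph{median scheme}.

\begin{example}
Let $X=([1,6],[2,9],[3,5],[4,7])$. Then $K_2(X)=[2,6]$ and $K_3(X)=[3,7]$. The scheme $\W_2$ selects each of $[2,6]$, $[2,7]$, $[3,6]$, and $[3,7]$ with probability $1/4$.
\end{example}

\section{Efficient and strategy-proof random voting schemes}\label{sec:table}

\subsection{Strategy-proofness, efficiency, and their geometric forms}

\begin{axiom}{Strategy-proofness}
For all $X\in\I^N$, $i\in N$, $u\in\U$ with peak $X_i$, and $Y_i\in\I$, we have $C(X)\succsim_uC(Y_i,X_{-i})$.
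\end{axiom}

A deterministic strategy-proof scheme treats the two endpoints separately \citep{BGS,Miller,Yu}. The version for lotteries also restricts their correlation.

\begin{axiom}{Threshold separability}
For all $s,t\in A$, the probability that $C(X)$ gives to $\{V^-\leq s\}$ depends on $X$ only through $S_s(X)$, that of $\{V^+\leq t\}$ only through $T_t(X)$, and that of their intersection only through $(S_s(X),T_t(X))$.
\end{axiom}

\begin{lemma}\label{lem:sep}
Strategy-proofness implies threshold separability.
\end{lemma}

\begin{proof}
If a Borel set is star-shaped around both $X_i$ and $Y_i$, it has the same probability under $C(X)$ and $C(Y_i,X_{-i})$. This follows from Lemma~\ref{lem:rich} and from strategy-proofness in both directions. It applies to the part of $\I$ in any horizontal or vertical half-plane that contains both reports. If the two reports lie in one region, it applies to that region and to the two half-planes that define it. These three probabilities determine those of all four regions. The lemma follows by changing one report at a time.
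\end{proof}

We use two notions of efficiency.

\begin{axiom}{Ex post efficiency}
For all $u\in\U^N$ with peaks $X$, the lottery $C(X)$ gives probability zero to every Borel set of Pareto dominated intervals.
\end{axiom}

\begin{axiom}{Ordinal efficiency}
For all $u\in\U^N$ with peaks $X$, no lottery $\nu$ satisfies $\nu\succsim_{u_i}C(X)$ for all $i$ and $\nu\succ_{u_j}C(X)$ for some $j$.
\end{axiom}

\begin{lemma}\label{lem:quad}
A scheme is ex post efficient if and only if $C(X)(Q(X))=1$ for all $X$. Ordinal efficiency implies ex post efficiency.
\end{lemma}

\begin{proof}
Let $V\in Q(X)$ and $Y\neq V$. Some peak $X_i$ lies in the closed quadrant at $V$ opposite to one that contains $Y$. Then $V\in B(X_i,Y)$, so agent $i$ strictly prefers $V$ to $Y$. Hence $V$ is Pareto optimal.

Conversely, for $Y\in\I$ let $O_Y=\I\setminus\bigcup_iB(X_i,Y)$. By Lemma~\ref{lem:rich}, we can make $B(X_i,Y)$ an upper contour set of each agent $i$. Then everyone strictly prefers $Y$ to every member of $O_Y$. Ex post efficiency gives $C(X)(O_Y)=0$. So does ordinal efficiency, since any mass on $O_Y$ could be moved to $Y$.

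It remains to cover $\I\setminus Q(X)$ by countably many sets $O_Y$. If no peak satisfies $X_i\leq V$, then $V\in O_{\{A^+\}}$. If none satisfies $X_i\geq V$, then $V\in O_{\{A^-\}}$. If none satisfies $X_i\subseteq V$, then $V\in O_A$. Finally, suppose that none satisfies $X_i\supseteq V$. If $V$ is a singleton, the previous case applies. Otherwise, $V\in O_{\{c\}}$ for any rational $c$ with $V^-<c<V^+$.
\end{proof}

\subsection{The table scheme}

\begin{theorem}\label{thm:table}
The table schemes are the only ex post efficient and strategy-proof random voting schemes.
\end{theorem}

\begin{proof}
A table scheme is ex post efficient by Lemmata~\ref{lem:well} and~\ref{lem:quad}. We show that it is strategy-proof. Fix $X$, an agent $i$, and a nonempty upper contour set $U$ of a utility with peak $X_i$. Let $\hat U\subseteq A^2$ be the union of the full rectangles with opposite corners $X_i$ and $Y$, over $Y\in U$. Then $\hat U\cap\I=U$, and every nonempty horizontal section of $\hat U$ is an interval containing $X_i^-$. Let $\mu_{l,r}$ be the measure of Lemma~\ref{lem:well} when $i$ reports the point $(l,r)\in A^2$. We claim that
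\begin{equation}\label{eq:onecoord}
\mu_{X_i^-,r}(\hat U)\geq\mu_{l,r}(\hat U)\quad\text{for all }l,r\in A.
\end{equation}

Fix a height $t$. Let $T$ and $T'$ be the sets of agents whose reported second coordinate is less than $t$ and at most $t$, respectively. By \eqref{J2}, $h(S)=J(S,T')-J(S,T)$ is nondecreasing. The segment $(s,s']\times\{t\}$ has mass $h(S_{s'})-h(S_s)$, where the coalitions are computed from the reports. If $s<X_i^-\leq s'$, reporting $X_i^-$ puts $i$ inside $S_{s'}$ and outside $S_s$, and so maximizes this mass. Both measures in \eqref{eq:onecoord} have finite support, so a nonempty section of $\hat U$ contains the same atoms as some such segment. Summing over heights proves \eqref{eq:onecoord}. The same argument applies to the second coordinate. Therefore
\[
C_J(X)(U)=\mu_{X_i^-,X_i^+}(\hat U)\geq\mu_{Y_i^-,X_i^+}(\hat U)\geq\mu_{Y_i^-,Y_i^+}(\hat U)=C_J(Y_i,X_{-i})(U).
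\]

For the converse, we use only two properties of $C$: threshold separability and $C(X)(Q(X))=1$.

\emph{Step 1: the marginals.} Let the members of $S$ report $\{A^-\}$ and the others $\{A^+\}$. A quad-central interval is contained in a peak, so only these two outcomes can occur. Let $v(S)$ be the probability of $\{A^-\}$. Then $v(\varnothing)=0$ and $v(N)=1$. Comparing an arbitrary profile $X$ with these profiles, threshold separability gives
\begin{equation}\label{eq:marg}
C(X)\{V^-\leq s\}=v(S_s(X)),\qquad C(X)\{V^+\leq t\}=v(T_t(X))
\end{equation}
for $s,t\in[A^-,A^+)$. For other real $s$ and $t$, \eqref{eq:marg} is trivial. Hence $C(X)$ is concentrated on the points $(X_i^-,X_j^+)$.

\emph{Step 2: the table.} Let $A^-\leq s<t<A^+$ and $s<c\leq t$. Given any $S$ and $T$, let $X_i^-$ be $A^-$ for $i\in S$ and $c$ otherwise. Let $X_i^+$ be $c$ for $i\in T$ and $A^+$ otherwise. This profile has $S_s(X)=S$ and $T_t(X)=T$. Let $J_{s,t}(S,T)$ be the probability of $\{V^-\leq s,V^+\leq t\}$ at any profile with these two coalitions. By Step~1, it equals the probability of $[A^-,c]$ at the profile just constructed. Thus two pairs of thresholds that admit a common $c$ define the same function. It follows that
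\[
J_{s,t}=J_{A^-,t}=J_{A^-,t'}=J_{s',t'}
\]
whenever $A^-\leq s'<t'<A^+$. Call this function $J$.

\emph{Step 3: the two conditions.} A region that contains $V$ contains a closed quadrant centered at $V$. So a region without peaks does not meet $Q(X)$ and has probability zero. This is \eqref{J1}. For \eqref{J2}, take $A^-\leq s<s'<t<t'<A^+$. With left endpoints in $\{s,s',t\}$ and right endpoints in $\{t,t',A^+\}$, we can arrange $S_s=S$, $S_{s'}=S'$, $T_t=T$, and $T_{t'}=T'$. The left-hand side of \eqref{J2} is then the probability of $(s,s']\times(t,t']$.

Formula \eqref{eq:cdf} holds for $A^-\leq s<t<A^+$ by Step~2. In the remaining cases $s<A^-$, $t\geq A^+$, and $s\geq t$, we have $S_s(X)=\varnothing$, $T_t(X)=N$, and $T_t(X)\subseteq S_s(X)$, respectively. There it follows from \eqref{eq:marg} and \eqref{J1}.
\end{proof}

Step~2 also shows that a table scheme determines its table.

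\section{The winsorized schemes}\label{sec:wins}

\subsection{Anonymity and the winsorized scheme}\label{sec:anon}

\begin{axiom}{Anonymity}
Permuting the entries of $X$ does not change $C(X)$.
\end{axiom}

A table scheme is anonymous if and only if $J(\pi S,\pi T)=J(S,T)$ for all permutations $\pi$ of $N$. We then write $v(k)$ for the power of a coalition of size $k$. Each endpoint takes the $k$-th smallest report with probability $v(k)-v(k-1)$.

\begin{theorem}\label{thm:anon}
Every mixture $\sum_a\lambda_a\W_a$ is ex post efficient, anonymous, and strategy-proof. Conversely, the power function of any scheme $C$ with these three properties equals $\sum_a\lambda_av_a$ for a unique probability vector $\lambda$. Thus, at every profile, each endpoint has the same distribution under $C$ as under $\sum_a\lambda_a\W_a$. In particular, $v(k)\leq k/n$ for $k\leq n/2$.
\end{theorem}

\begin{proof}
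The first claim follows from Theorem~\ref{thm:table}. For the converse, let $|S|=k$ with $1\leq k<n/2$. Starting from $S$, alternately add a member of $\bar S$ and remove a member of $S$. After $2k$ steps we reach a subset of $\bar S$ of size $k$, and one more step takes us to $\bar S$. Lemma~\ref{lem:walk} gives
\[
2k\bigl(v(k+1)-v(k)\bigr)+\bigl(1-2v(k)\bigr)\geq1,
\]
that is,
\begin{equation}\label{eq:ratio}
\frac{v(k)}{k}\leq\frac{v(k+1)}{k+1}.
\end{equation}

Let $m=\lfloor n/2\rfloor$, $c_0=0$, and $c_k=nv(k)/k$ for $1\leq k\leq m$. By \eqref{eq:ratio}, $c_0\leq\dots\leq c_m$. If $n$ is even, then $v(m)=1/2$ and $c_m=1$. If $n$ is odd, then $v(m+1)=1-v(m)$, and \eqref{eq:ratio} with $k=m$ gives $c_m\leq1$.

A power function is determined by its values for $k\leq m$. Hence a probability vector $\lambda$ satisfies $v=\sum_a\lambda_av_a$ if and only if $\lambda_1+\dots+\lambda_k=c_k$ for all $k\leq m$. The unique solution is $\lambda_k=c_k-c_{k-1}$, with $\lambda_{m+1}=1-c_m$ when $n$ is odd.
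\end{proof}

The two marginal distributions determine the expected duration of the event and the expectation of every additively separable utility. They also determine the probability that the event is running at time $t$, which is $\Pr(V^-\leq t)-\Pr(V^+<t)$. For all these purposes, mixtures of winsorized schemes exhaust the possibilities.

\begin{example}
Let $n=7$. If an endpoint takes the second, fourth, or sixth smallest report with equal probabilities, then $v(2)=1/3>2/7$. No ex post efficient and strategy-proof anonymous scheme does this. In contrast, for even $n$, the fair coin between the two middle ranks is attained by $\W_{n/2}$.
\end{example}

We can now justify the remark on invariance in the introduction. Suppose that an anonymous table has $v(k)>0$ for some $k\leq n/2$, and take disjoint $S$ and $T$ of size $k$. Then $v(S)=v(T)$, but $J(S,S)\neq0=J(S,T)$. So $J(S,T)$ is a function of $(v(S),v(T))$ only for the median scheme.

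For several schemes, the marginals determine the joint distribution.

\begin{proposition}\label{prop:rigid}
Let $C^0$ be $\RD$, or a mixture of $\RD$ and the median scheme for odd $n$, or $\W_a$ with $a<n/2$. Any table scheme with the same power function as $C^0$ equals $C^0$.
\end{proposition}

\begin{proof}
The table of $C^0$ is the expectation of $J_g$ for a random strong game $g$. Its function $d$ is $d^0(S,T)=\Pr(g(S)\neq g(T))$, and the length of a walk is the expected number of times that $g$ changes value. We claim that any $S$ and $T$ are joined by a walk along which every possible $g$ changes at most once. Such a walk has length $d^0(S,T)$.

For $\RD$ and its mixtures with the median scheme, use $S,S\cap T,T$ if $|S|<n/2$, and $S,S\cup T,T$ otherwise. A dictatorial game changes at most once along either walk, and the majority game does not change in the first step.

For $\W_a$, use $S,\varnothing,T$ if $S$ or $T$ has fewer than $a$ members, and $S,N,T$ if one of them has more than $n-a$. Otherwise, add members of $T\setminus S$ or remove members of $S\setminus T$ until the size is $|T|$. Then exchange the remaining members in pairs, adding first if $|T|<n-a$ and removing first if $|T|=n-a$. Since $a<n-a$, all sizes stay in $[a,n-a]$. There $g_{a,i}$ changes only when $i$ enters or leaves, which happens at most once.

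Now let $d$ belong to a table with the same power function, so that walks have the same lengths. Lemma~\ref{lem:walk}, applied to the walks from $S$ and from $\bar S$ to $T$, gives
\[
d(S,T)\leq d^0(S,T),\qquad 1-d(S,T)\leq d^0(\bar S,T)=1-d^0(S,T).
\]
Hence $d=d^0$, and the tables coincide.
\end{proof}

Combining the last two results, for $a<n/2$ the scheme $\W_a$ is the only ex post efficient, anonymous, and strategy-proof scheme with $v(a-1)=0$ and $v(a)\geq a/n$. It is the only one that ignores $a-1$ outliers and still gives $a$ agents their proportional share.

\subsection{Ordinal efficiency, random dictatorship, and the median scheme}

The next lemma is our tool for finding stochastic dominance. It places four groups of agents in the shape of a pinwheel.

\begin{lemma}\label{lem:pin}
Suppose that $N$ is partitioned into nonempty groups $G_1,\dots,G_4$ such that
\begin{equation}\label{eq:surplus}
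v(G_j\cup G_{j+1})>v(G_j)+v(G_{j+1})\quad\text{for all }j\text{ modulo }4.
\end{equation}
Then no table scheme with power function $v$ is ordinally efficient.
\end{lemma}

\begin{proof}
Take an axis-parallel square inside $\I$, and translate and rescale it to $[-1,2]^2$, with coordinates $(x,y)$. Give group $G_j$ the peak $Z_j$, and define four central points $P_j$:
\begin{align*}
Z_1&=(2,1),&Z_2&=(0,2),&Z_3&=(-1,0),&Z_4&=(1,-1),\\
P_1&=(1,1),&P_2&=(0,1),&P_3&=(0,0),&P_4&=(1,0).
\end{align*}
By Lemma~\ref{lem:well}, the chosen lottery $\mu$ is concentrated on the quad-central points of $\{-1,0,1,2\}^2$. Each side of the square contains exactly one $Z_j$, which is therefore the only quad-central point on that side. So $\mu$ is concentrated on the eight points above.

By \eqref{eq:marg} and $v(S)+v(\bar S)=1$, the probability of a horizontal or vertical half-plane is the power of the agents whose peaks it contains. This first gives $\mu(Z_j)=v(G_j)$. Applied to $y\geq1$, $x\leq0$, $y\leq0$, and $x\geq1$, it then gives
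\[
\mu(P_j)+\mu(P_{j+1})=v(G_j\cup G_{j+1})-v(G_j)-v(G_{j+1})>0\quad\text{for all }j.
\]
Hence either $P_1$ and $P_3$, or $P_2$ and $P_4$, both have positive probability. A quarter turn preserves the configuration and betweenness, so we may assume the former.

Let $E=(2,\frac12)$ and $E'=(-1,\frac12)$. For each group, consider the following two betweenness sets.
\[
\begin{array}{c|l|l|c}
&\text{first set}&\text{second set}&\text{outside both}\\\hline
G_1&B(Z_1,E)=\{2\}\times[\frac12,1]&B(Z_1,E')=[-1,2]\times[\frac12,1]&P_3\\
G_2&B(Z_2,E')=[-1,0]\times[\frac12,2]&B(Z_2,E)=[0,2]\times[\frac12,2]&P_3\\
G_3&B(Z_3,E')=\{-1\}\times[0,\frac12]&B(Z_3,E)=[-1,2]\times[0,\frac12]&P_1\\
G_4&B(Z_4,E)=[1,2]\times[-1,\frac12]&B(Z_4,E')=[-1,1]\times[-1,\frac12]&P_1
\end{array}
\]
In each row, the first set contains neither $P_1$ nor $P_3$. By Lemma~\ref{lem:rich}, choose utilities for which the first set and the union of the two sets are upper contour sets. Each agent then strictly prefers one of $E,E'$ to both $P_1$ and $P_3$, and strictly prefers the other to the point in the last column. Take a small mass $\varepsilon$ from each of $P_1$ and $P_3$, and add $\varepsilon$ to each of $E$ and $E'$. The new lottery strictly dominates $\mu$ for every agent.
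\end{proof}

\begin{theorem}\label{thm:ord}
For even $n$, uniform random dictatorship is the only ordinally efficient, anonymous, and strategy-proof scheme. For odd $n$, the schemes with these properties are exactly the mixtures of uniform random dictatorship and the median scheme.
\end{theorem}

\begin{proof}
Suppose that $C$ has the three properties. By Lemma~\ref{lem:quad} and Theorems~\ref{thm:table} and~\ref{thm:anon}, it is a table scheme with $v=\sum_b\lambda_bv_b$. Suppose that $\lambda_a>0$ for some $a$ with $2\leq a\leq n/2$. Form four groups whose sizes, in cyclic order, are
\[
1,\quad a-1,\quad 1,\quad n-a-1.
\]
Two adjacent groups have sizes $1$ and $k$, where $k\in\{a-1,n-a-1\}$. We have $v_a(1)=0$ and $v_a(k+1)>v_a(k)$, so $v_a$ satisfies \eqref{eq:surplus}. Every $v_b$ satisfies the weak inequalities, since it is an average of strong games and strong games are superadditive. Hence $v$ satisfies \eqref{eq:surplus}, contrary to Lemma~\ref{lem:pin}.

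Only $\lambda_1$ and, for odd $n$, $\lambda_{(n+1)/2}$ can therefore be positive. By Proposition~\ref{prop:rigid}, $C$ is the corresponding mixture.

Conversely, fix $u\in\U^N$ with peaks $X$. Let $n$ be odd, and let $\mu$ put weight $\lambda$ on $\RD(X)$ and $1-\lambda$ on the median $M(X)$. Suppose that $\nu\succsim_{u_i}\mu$ for all $i$. Each $\{X_i\}$ is an upper contour set, so $\nu'=\nu-\lambda\RD(X)$ is a nonnegative measure of total mass $1-\lambda$. For $U_i=\{u_i\geq u_i(M(X))\}$, dominance gives $\nu'(U_i)\geq1-\lambda$. Thus $\nu'$ is concentrated on $\bigcap_iU_i$. Since $M(X)$ is quad-central, the first paragraph of the proof of Lemma~\ref{lem:quad} shows that this intersection is $\{M(X)\}$. Hence $\nu=\mu$. For even $n$ and $\mu=\RD(X)$, the sets $\{X_i\}$ alone give $\nu=\mu$.
\end{proof}

\subsection{Decomposability and the leftright scheme}

A winsorized scheme can be run by drawing a deterministic strategy-proof scheme before the vote. We now ask whether all table schemes can.

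\begin{axiom}{Decomposability}
There are deterministic strategy-proof voting schemes $C_\omega$, indexed by a probability space, such that for every $X$ the map $\omega\mapsto C_\omega(X)$ is measurable with distribution $C(X)$.
\end{axiom}

In the terminology of \citet{Yu}, a decomposable scheme is a lottery over leftright schemes.

\begin{lemma}\label{lem:dec}
A table scheme $C_J$ is decomposable if and only if $J$ is a convex combination of tables $J_g$ of strong games. In that case, $J(S,T)+J(S,\bar T)=v(S)$ for all $S$ and $T$.
\end{lemma}

\begin{proof}
The table scheme of $J_g$ is deterministic and strategy-proof, which gives one direction. For the other, fix $A^-\leq s<t<A^+$. By Lemma~\ref{lem:sep}, the indicators of $C_\omega^-(X)\leq s$ and $C_\omega^+(X)\leq t$ can be written as $f_\omega(S_s(X))$ and $g_\omega(T_t(X))$. Then $\mathbb Ef=\mathbb Eg=v$ and $J(S,T)=\mathbb E[f(S)g(T)]$.

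The equality $J(S,S)=v(S)$ forces $f(S)=g(S)$ almost surely. For $S\subseteq T$, the equality $J(S,T)=v(S)$ forces $g(S)\leq g(T)$. Finally, $J(S,\bar S)=0$ and $v(S)+v(\bar S)=1$ force $g(S)+g(\bar S)=1$. So $g$ is almost surely a strong game. The last claim holds for each $J_g$, and hence for their averages.
\end{proof}

\begin{theorem}\label{thm:dec}
For $n\leq3$, every ex post efficient and strategy-proof scheme is decomposable. For every $n\geq4$, some ex post efficient, anonymous, and strategy-proof scheme is not.
\end{theorem}

\begin{proof}
For $n\leq3$, one of the four cases of \eqref{J1} applies to every pair $(S,T)$, so $v$ determines $J$. Write $p_i=v(\{i\})$. These numbers determine $v$. For $n=2$, we have $p_1+p_2=1$, and the scheme is a random dictatorship. For $n=3$, the walk $\{1\},\{1,2\},\{2\},\{2,3\}$ has length $3-2(p_1+p_2+p_3)$, so $p_1+p_2+p_3\leq1$ by Lemma~\ref{lem:walk}. The scheme therefore makes $i$ a dictator with probability $p_i$, and otherwise uses the median.

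Let $n\geq4$ and $m=\lfloor n/2\rfloor$. Put $v(k)=0$ for $k<m$ and $v(k)=1$ for $k>n-m$. For even $n$, put $v(m)=1/2$. For odd $n$, put $v(m)=1/4$ and $v(m+1)=3/4$. Define
\[
J(S,T)=\begin{cases}\max\{0,v(S)+v(T)-1\}&\text{if }S\cap T=\varnothing\text{ or }S\cup T=N,\\ \min\{v(S),v(T)\}&\text{otherwise.}\end{cases}
\]
Both expressions equal $v(S)v(T)$ when $v(S)$ or $v(T)$ is $0$ or $1$. A nested pair falls under the first case only if it includes $\varnothing$ or $N$. Also, $v(S)+v(T)$ is at most $1$ for disjoint coalitions and at least $1$ for coalitions that cover $N$. Hence \eqref{J1} holds.

For \eqref{J2}, take two maximal chains $(S_j)$ and $(T_k)$, indexed by size. It suffices to check that the numbers
\[
J(S_j,T_k)-J(S_{j-1},T_k)-J(S_j,T_{k-1})+J(S_{j-1},T_{k-1})
\]
are nonnegative. They vanish unless $m\leq j,k\leq n-m+1$. Let $\alpha$, $\beta$, $\gamma$, and $\eta$ be the indicators of
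\[
S_m\cap T_m\neq\varnothing,\quad S_m\cap T_{m+1}\neq\varnothing,\quad S_{m+1}\cap T_m\neq\varnothing,\quad S_{m+1}\cup T_{m+1}\neq N.
\]
For even and odd $n$, respectively, the remaining numbers form the matrices
\[
\frac12\begin{pmatrix}\alpha&1-\alpha\\1-\alpha&\alpha\end{pmatrix},
\qquad
\frac14\begin{pmatrix}\alpha&\beta-\alpha&1-\beta\\ \gamma-\alpha&2+\alpha+\eta-\beta-\gamma&\beta-\eta\\ 1-\gamma&\gamma-\eta&\eta\end{pmatrix}.
\]
For odd $n$, $\beta=0$ means that $T_{m+1}$ is the complement of $S_m$, which implies $\alpha=\eta=0$. The same holds if $\gamma=0$. So all entries are nonnegative, and $C_J$ is an anonymous table scheme.

Since $m\geq2$, there are distinct intersecting coalitions $S$ and $T$ of size $m$. Both $(S,T)$ and $(S,\bar T)$ fall under the second case in the definition of $J$. Thus $J(S,T)+J(S,\bar T)=2v(m)\neq v(S)$, and Lemma~\ref{lem:dec} applies.
\end{proof}

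For even $n$ and profiles without ties, this scheme is a simple repair of the organizer's coin. It tosses between $K_m(X)$ and $K_{m+1}(X)$, unless the $m$ agents who want the earliest starts are also the $m$ who want the latest ends. In that case it tosses between $[K_m^-,K_{m+1}^+]$ and $[K_{m+1}^-,K_m^+]$. It has the power function of $\W_{n/2}$, so Proposition~\ref{prop:rigid} does not extend to $a=n/2\geq2$.

By Theorem~\ref{thm:anon}, the marginals of an anonymous table scheme can always be reproduced by a lottery over efficient deterministic schemes. Anonymity is needed for this.

\begin{proposition}
For $n=11$, there is an ex post efficient and strategy-proof scheme whose power function is not that of any lottery over deterministic, efficient, and strategy-proof voting schemes.
\end{proposition}

\begin{proof}
Identify $N$ with the integers modulo $11$, and let $H_p=p+\{1,3,4,5,9\}$ for $p\in N$. These sets form the Paley biplane: any two have exactly two common members. Let
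\[
\mathcal H_p=\{S:|S|\leq5,\ |S\cap H_p|\geq4\}.
\]
No coalition belongs to two of these families, as it would need at least $4+4-2=6$ members. Let $g^*$ be the majority game. Obtain $g_p$ from $g^*$ by giving value $1$ to the members of $\mathcal H_p$ and value $0$ to their complements. Any two members of $\mathcal H_p$ intersect, and $\mathcal H_p$ is closed under supersets of size at most $5$. Hence $g_p$ is a strong game. Define
\[
J=J_{g^*}+\frac14\sum_{p\in N}\bigl(J_{g_p}-J_{g^*}\bigr).
\]
This is an affine combination of tables, so it satisfies \eqref{J1}. An instance of \eqref{J2} involves four coalitions, and at each of them at most one $g_p$ differs from $g^*$. At most four terms of the sum contribute, so on these coalitions $J$ agrees with a convex combination of tables. Thus \eqref{J2} holds.

By Theorem~\ref{thm:table}, the power function of a deterministic, efficient, and strategy-proof scheme is a strong game. Suppose that the power function $v$ of $J$ equals $\mathbb Eg$ for a random strong game $g$. Both $H_p$ and each of its four-member subsets $S$ have power $1/4$, so $g(S)=g(H_p)$ almost surely. If $H_p\cap H_q=\{i,j\}$, then $H_p\setminus\{i\}$ and $H_q\setminus\{j\}$ are disjoint. The eleven events $g(H_p)=1$ are therefore almost surely disjoint. Each has probability $1/4$, which is impossible.
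\end{proof}

\section{Concluding remarks}\label{sec:end}

Under strategy-proofness, ex post efficiency leads to the table schemes (Theorem~\ref{thm:table}). Anonymity restricts their marginals to those of mixtures of winsorized schemes (Theorem~\ref{thm:anon}). Ordinal efficiency then leaves only random dictatorship and, for odd $n$, its mixtures with the median (Theorem~\ref{thm:ord}). We have not listed the extreme coalition tables, which for $n\geq4$ are not all deterministic (Theorem~\ref{thm:dec}). Nor have we classified the ordinally efficient schemes without anonymity. We close with two extensions.

\subsection{Random social choice function}

A \emph{random social choice function} assigns a lottery $F(u)$ to every $u\in\U^N$. It is strategy-proof if $F(u)\succsim_{u_i}F(u_i',u_{-i})$ for all $u$, $i$, and $u_i'$. Anonymity and the two notions of efficiency are defined as before, with $F(u)$ in place of $C(X)$.

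\begin{theorem}\label{thm:peak}
Let $F$ be a strategy-proof random social choice function on $\U^N$ that is ex post efficient or ordinally efficient. Then $F$ depends only on the peaks. Hence Theorems~\ref{thm:table}--\ref{thm:ord} hold for random social choice functions.
\end{theorem}

Step~1 below adapts the induction of \citet{CS} and \citet{CZ18,CZ19} for finite sets of alternatives. Steps~2 and~3 pass to the continuum.

\begin{proof}
We use one consequence of either kind of efficiency:
\begin{quote}
(P) If all agents strictly prefer some $Y$ to every member of a Borel set $O$, then $F(u)(O)=0$.
\end{quote}
We also use repeatedly that a common upper contour set of $u_i$ and $u_i'$ has the same probability under $F(u)$ and $F(u_i',u_{-i})$.

A \emph{grid} is a finite set $\Gamma\subseteq A$ that contains $A^-$ and $A^+$. It divides $A$ into \emph{pieces}, namely its points and the open gaps between them. Two intervals lie in the same \emph{cell} if their left endpoints lie in one piece and so do their right endpoints. The pieces are linearly ordered, so betweenness and star-shaped sets are defined for cells as for intervals. We identify a set of cells with its union. If it is star-shaped around a cell $x$, it is star-shaped around every $X\in x$.

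A \emph{ranking with top $x$} is a linear order of the cells whose nonempty initial segments are star-shaped around $x$. These rankings are the linear extensions of the partial order in which $z$ precedes $y$ when $z\in B(x,y)$. So any nested star-shaped sets are initial segments of some ranking. A utility is \emph{$\Gamma$-adapted} if the initial segments of some ranking are among its upper contour sets. By Lemma~\ref{lem:rich}, every ranking has an adapted utility with any prescribed peak in its top cell. If $\Gamma\subseteq\Gamma'$, the initial segments of a $\Gamma$-ranking remain star-shaped as sets of $\Gamma'$-cells. So it can be refined to a $\Gamma'$-ranking whose top contains the prescribed peak.

\emph{Step 1: a fixed grid.} At adapted profiles, the probabilities of the cells depend only on the rankings. This defines a rule $f$ from profiles of rankings to lotteries over cells. It is strategy-proof. By (P), it is unanimous: a common top has probability one. We show by induction on the number of agents that any such rule depends only on the tops. For one agent, this is unanimity.

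Two linear extensions of a finite partial order are connected by exchanges of adjacent elements. So let $R$ and $R'$ have the same top and differ by one such exchange, with $y$ just above $z$ in $R$. It suffices to treat a change from $R$ to $R'$ by agent~1. Fix the rankings of agents $3,\dots,n$ and omit them from the notation. Since $R$ and $R'$ share all initial segments but one, for every ranking $R_2$ of agent~2 we have
\[
f(R,R_2)-f(R',R_2)=\delta(R_2)(\one_y-\one_z),\qquad\delta(R_2)\geq0.
\]
By agent~2's strategy-proofness, $\delta$ takes the same value at any two rankings that share an initial segment containing exactly one of $y$ and $z$.

Suppose that $R_2$ has top $x$ and puts $y$ above $z$. Let $D$ be its initial segment ending at $y$. The set $B(x,y)\subseteq D$ is star-shaped around both $x$ and $y$. Pass from $R_2$ to a ranking with top $x$ and initial segments $B(x,y)$ and $D$. Then pass to a ranking with top $y$ and initial segment $B(x,y)$, and then to any ranking with top $y$. None of these moves changes $\delta$. So $\delta$ is constant on the rankings that put $y$ above $z$, and equals $\delta(R)$ there. Likewise, it equals $\delta(R')$ on the other rankings.

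The rule obtained by giving agents 1 and 2 a common ranking is unanimous and strategy-proof. By induction, $f(R,R)=f(R',R')$. Each switch from $R$ to $R'$ weakly lowers the probability of $y$. So this probability is the same at $(R,R)$, $(R',R)$, $(R,R')$, and $(R',R')$. Hence $\delta(R)=\delta(R')=0$, which completes the induction.

\emph{Step 2: a table scheme.} By Step~1, for every peak profile $X$ and grid $\Gamma$, all $\Gamma$-adapted profiles with peaks $X$ give the same lottery $f_\Gamma(X)$ over cells. These lotteries are consistent under refinement of the grid, because rankings can be refined.

Take grids $\Gamma_1\subseteq\Gamma_2\subseteq\cdots$ with dense union. For each $i$, take successively refined rankings whose tops contain $X_i$. Represent the $k$-th ranking by a function that is constant on $\Gamma_k$-cells and has values in $[0,2^{-k}]$, and sum over $k$. Any two intervals eventually lie in different cells, so the sum is single-peaked with peak $X_i$. It is adapted to every $\Gamma_k$. Let $C(X)$ be the value of $F$ at this profile. It agrees with $f_{\Gamma_k}(X)$ for all $k$.

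For any grid $\Gamma$, repeat this construction with the grids $\Gamma\cup\Gamma_k$. The resulting lottery agrees with $C(X)$ on all unions of $\Gamma_k$-cells. These form an algebra that generates the Borel sets, so the two lotteries are equal. Therefore $C(X)$ agrees with $f_\Gamma(X)$ for every grid $\Gamma$.

If $s,t\in\Gamma$, the sets in the proof of Lemma~\ref{lem:sep} are star-shaped sets of cells. So $C$ is threshold separable. If $\Gamma$ contains the endpoints of $Y$ and of all peaks, then $B(X_i,Y)$ is an initial segment of a ranking with top $\{X_i\}$. So (P) gives $C(X)(O_Y)=0$, and $C(X)(Q(X))=1$ as in Lemma~\ref{lem:quad}. The converse part of Theorem~\ref{thm:table} used only these two properties. Hence $C$ is a table scheme.

\emph{Step 3: arbitrary utilities.} We prove the following by induction on $k$. If $\Gamma$ is any grid, $u$ has peaks $X$, and at most $k$ of its entries are not $\Gamma$-adapted, then $F(u)$ and $C(X)$ agree on $\Gamma$-cells. The case $k=0$ is Step~2. The case $k=n$ gives $F(u)=C(X)$ for all $u$.

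We may assume that $\Gamma$ contains the endpoints of all peaks. Otherwise, add them, and replace each adapted utility by one that has the same peak and is adapted to a refinement of its ranking. This does not change the probabilities of the original cells. Let $\mathcal G$ be the finite set of intervals with both endpoints in $\Gamma$. Each of them is a cell, and $\mu=C(X)$ is concentrated on $\mathcal G$. Let $\nu=F(u)$, and suppose that $u_1$ is not adapted.

By induction, $F(u_1',u_{-1})=\mu$ for every adapted $u_1'$ with peak $X_1$. Strategy-proofness at $u_1$ and at these $u_1'$ gives
\begin{equation}\label{eq:squeeze}
\int u_1\,d\nu\geq\int u_1\,d\mu,\qquad \nu(D)\leq\mu(D)\text{ for all sets of cells }D\text{ star-shaped around }\{X_1\}.
\end{equation}

Define $\rho(V)$ by moving each endpoint of $V$ that is not in $\Gamma$ to the end of its gap, in the direction of the corresponding endpoint of $X_1$. The two endpoints could cross only if they shared a gap and $X_1^+<X_1^-$, which is impossible. Hence $\rho(V)\in\mathcal G\cap B(X_1,V)$. The map $\rho$ is constant on cells and is the identity on $\mathcal G$. For cells $y$ and $z$, the relation $z\in B(\{X_1\},y)$ implies $\rho(z)\in B(X_1,\rho(y))$.

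Call $w:\mathcal G\to\mathbb R$ \emph{monotone} if $w(Z)\geq w(Y)$ whenever $Z\in B(X_1,Y)$. The nonempty upper level sets of $w\circ\rho$ are then star-shaped sets of cells, so \eqref{eq:squeeze} gives
\begin{equation}\label{eq:mono}
\int w\circ\rho\,d\nu\leq\int w\,d\mu.
\end{equation}
Taking $w=u_1$, we get
\[
\int u_1\,d\nu\leq\int u_1\circ\rho\,d\nu\leq\int u_1\,d\mu\leq\int u_1\,d\nu,
\]
so equality holds throughout. Since $u_1\circ\rho>u_1$ outside $\mathcal G$, the lottery $\nu$ is concentrated on $\mathcal G$. For $V\in\mathcal G$ and small $\varepsilon>0$, both functions $u_1\pm\varepsilon\one_{\{V\}}$ are monotone. Now \eqref{eq:mono} gives $\nu(V)=\mu(V)$. Thus $\nu=\mu$.
\end{proof}

\subsection{Ex ante efficiency}

A still stronger requirement is \emph{ex ante efficiency}: at no profile does another lottery give every agent at least as much expected utility, and some agent more. Theorem~\ref{thm:ord} leaves few candidates to check.

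\begin{proposition}
For $n\geq2$, no anonymous and strategy-proof random social choice function on $\U^N$ is ex ante efficient.
\end{proposition}

\begin{proof}
Ex ante efficiency implies ordinal efficiency, so Theorems~\ref{thm:ord} and~\ref{thm:peak} apply. If $\RD$ has positive weight, the outcome is random whenever two peaks differ. With $u_i(V)=-\|V-X_i\|^2$, everyone strictly prefers the mean of this lottery.

It remains to consider the median scheme with $n=2m+1\geq3$. In the coordinates of Lemma~\ref{lem:pin}, put $m$ peaks at $(-1,0)$, $m$ peaks at $(1,0)$, and one at $(0,1)$. The median $(0,0)$ is nobody's peak. With $u_i(V)=\one\{V=X_i\}-\varepsilon\|V-X_i\|$ and small $\varepsilon>0$, everyone has a higher expected utility under $\RD$.
\end{proof}

\end{document}
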